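# ORDER-PRESERVING REGRESSION WITH A CORRECTION OF FINITE RANK: LOWER BOUNDS AND RATES FOR CONDITIONAL DISTRIBUTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Short title.** The Rank of an Order-Preserving Estimator.

## Abstract

A conditional distribution function $F(t|x)$ can be estimated by smoothing the indicators $I(Z_i\le t)$ against covariates $X_i$, one level $t$ at a time, but the result need not be monotone in $t$. Hall and Müller (2003) obtained monotonicity and second-order boundary bias with an estimator that is linear apart from a correction in a two-dimensional space of functions of $x$. We ask what is possible when the smoother is arbitrary, linear or not, and the correction lies in an $m$-dimensional space chosen without reference to the responses. The design density is bounded above and below on $[0,1]^d$, each $F(t|\cdot)$ has Hölder smoothness $\beta$, and risk is maximal pointwise root mean squared error.

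For $1<\beta\le2$ we find the minimax rate for all $m$ and $d$. It is a staircase in $m$, with one step for each dimension of boundary face. On an interval two dimensions are necessary and sufficient for the unrestricted rate, whereas for $d\ge2$ the number required is of order $n^{(d-1)/(2\beta+d)}$. For $\beta>2$ the risk is at least of order $\{n^2(m+1)^{\beta-2}\}^{-1/(d+4)}$. Thus on an interval no correction of bounded dimension improves on $n^{-2/5}$, however large $\beta$ is. When $d=1$, $2<\beta\le4$ and $m\ge2$, a multiscale construction attains the larger of this bound and the unrestricted rate, up to logarithmic factors.

**Key words:** Boundary effect, conditional distribution, finite rank, minimax rate, monotonicity, positive operator, saturation.

## 1. Introduction

**1.1. Corrections that restore order.** Let $(X_i,Z_i)$, $1\le i\le n$, be independent and identically distributed, with $X_i\in\mathcal I=[0,1]^d$. Put $Y_{ti}=I(Z_i\le t)$ and $Y_t=(Y_{t1},\dots,Y_{tn})$. The regression of $Y_{ti}$ on $X_i$ is the conditional distribution function $F(t|x)$. An estimator $\hat F$ is *order-preserving* if $\hat F(t|x)$ is nondecreasing in $t$, for every $x$ and every sample.

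For $d=1$, Hall and Müller (2003) showed that order-preserving linear estimators of kernel type have first-order bias at the endpoints. Their remedy, building on Hall and Wehrly (1991), is economical. They monotonize a local linear estimate at each endpoint, reflect the data through the two resulting values, and apply a kernel smoother. Only two numbers, at any given $t$, draw on data from other levels. For twice differentiable curves they obtain the rate $n^{-2/5}$, up to a logarithmic factor in the uniform metric.

Would one number suffice? Would a few more give a faster rate for smoother curves, or accommodate several covariates? To pose these questions, say that $\hat F$ has *rank at most $m$* if

$$\hat F(t|x)=S_t(x;Y_t)+\sum_{j=1}^m\xi_j(t)\,\phi_j(x).\tag{1.1}$$

All terms are jointly measurable and may depend on the design $X=(X_1,\dots,X_n)$. The smoother $S_t$ is any function of the responses at level $t$. The coefficients $\xi_j(t)$ are any functions of the whole sample. The functions $\phi_j$ may not depend on the responses. With nonrandom bandwidths, the Hall–Müller estimator has rank at most 2. We study the best accuracy of an order-preserving estimator of rank at most $m$.

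**1.2. Existing methods and bounds.** Smoothers with nonnegative weights are order-preserving and have rank zero. They include the reweighted Nadaraya–Watson estimator of Hall, Wolff and Yao (1999). Isotonic regression at each level (Mösching and Dümbgen, 2020) is a nonlinear example of rank zero. At the other extreme one can monotonize a local polynomial estimate separately at every $x$, by rearrangement (Chernozhukov, Fernández-Val and Galichon, 2009) or by running maxima (see also Das and Politis, 2020). This retains the unrestricted rate $n^{-\beta/(2\beta+d)}$ of Stone (1980), but gives no control of the rank.

The closest lower bounds are Theorem 3.1 of Hall and Müller (2003) and the classical saturation of positive linear operators (Korovkin, 1960). Both concern linear methods of rank zero. We know of no earlier lower bound for positive rank.

**1.3. The approach taken here.** Arguments based on the signs of weights do not extend directly, since a correction of rank one can make any weights nonnegative. We instead bound the total size of the jumps of $\hat F$, and then project out the correction. The use of a nonnegative test function vanishing at the points of interest goes back to Korovkin. Our integration by parts against a prior is of the kind used for the van Trees inequality (Gill and Levit, 1995) and for tracing bounds in privacy (Cai, Wang and Zhang, 2021).

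The upper bounds use the running maximum of Hall and Müller, Gaussian quadrature, and nearly orthogonal vectors (Johnson and Lindenstrauss, 1984; Alon, 2009). The last are used much as dual certificates are in sparse recovery (Candès and Tao, 2005).

## 2. Methodology

Let $\beta>1$ and $q=\lceil\beta\rceil-1$. Write $\|g\|_\beta$ for the least constant that bounds the partial derivatives of $g$ of orders $1,\dots,q$, and the Hölder constants, with exponent $\beta-q$, of those of order $q$. We assume the following throughout.

**C1** The density of $X_i$ is fixed, and is bounded away from zero and infinity on $\mathcal I$. The function $F$ lies in the class $\mathcal F$ of conditional distribution functions that are continuous in $t$ and satisfy $\|F(t|\cdot)\|_\beta\le L$ for all $t$, where $L>0$.

The *risk* of $\hat F$ is

$$\sup_{F\in\mathcal F}\ \sup_{t,x}\ \big[E\{\hat F(t|x)-F(t|x)\}^2\big]^{1/2},$$

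and $R(n,m)$ denotes its infimum over order-preserving estimators of rank at most $m$. Positive constants $c$ and $C$ depend only on $d$, $\beta$, $L$ and the bounds on the design density. Define

$$r_k=n^{-1/(2+d-k+k/\beta)},\qquad 0\le k\le d.$$

These rates decrease from $r_0=n^{-1/(d+2)}$ to the unrestricted rate $r_d=n^{-\beta/(2\beta+d)}$.

Our first estimator is intended for $\beta\le2$. Given a target accuracy $\epsilon\in[r_d,1]$, put $h=1/\lceil2\epsilon^{-1/\beta}\rceil$. For each node $v$ of the grid $h\mathbb Z^d\cap\mathcal I$, call a coordinate *free* if it differs from 0 and 1, and let $k(v)$ be the number of free coordinates. Call $v$ an *anchor* if $r_{k(v)}>\epsilon$. To each node we attach boxes $B$ and coefficients $\lambda_B$ summing to 1. By the centroid of a box we mean the mean of its design points.

If $v$ is not an anchor, take the $2^{k(v)}$ boxes whose sides are $[v_a-h,v_a]$ or $[v_a,v_a+h]$ in each free coordinate $a$. In the other coordinates the side is $[0,\epsilon]$ if $v_a=0$, and $[1-\epsilon,1]$ if $v_a=1$. Choose $\lambda_B\ge0$ so that the weighted mean of the centroids agrees with $v$ in the free coordinates. This is possible because a finite set meeting every closed orthant has the origin in its convex hull.

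If $v$ is an anchor, orient the axes so that $v+[0,h]^d\subset\mathcal I$. Within that cube take $d+1$ cubes of side $\gamma h$, containing $v,v+he_1,\dots,v+he_d$ respectively. Let the $\lambda_B$ be the barycentric coordinates of $v$ with respect to their centroids. For small $\gamma=\gamma(d)$ these exist and satisfy $|\lambda_B|\le2$.

In both cases put $\xi_v^0(t)=\sum_B\lambda_B\bar Y_{tB}$, where $\bar Y_{tB}$ is the mean response in $B$. If a box is empty, put $\xi^0_v(t)=n^{-1}\sum_iY_{ti}$ instead. Let $\xi_v(t)=\min\{1,\sup_{s\le t}\xi_v^0(s)\}$ at anchors, and $\xi_v=\xi_v^0$ at other nodes. Define $\hat F(t|\cdot)$ by multilinear interpolation of the values $\xi_v(t)$.

**Theorem 2.1.** *Assume (C1), with $1<\beta\le2$ and $r_d\le\epsilon\le1$. Then $\hat F(\cdot|x)$ is a distribution function for every $x$, the rank of $\hat F$ is at most the number of anchors, and its risk is at most $C\epsilon$.*

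## 3. Theoretical Properties

**3.1. A limit on every correction of finite rank.** Suppose that a conditional density in the class vanishes at $N$ separated points, and is small at few design points near each. Our first result shows that an accurate order-preserving estimator must then have rank nearly $N$.

**C2** The points $b_1,\dots,b_N\in\mathcal I$, the number $\delta\in(0,\frac18]$ and the functions $f,\psi_1,\dots,\psi_N$ satisfy:

- $0\le f\le\frac18$, $\|f\|_\beta\le L/2$, and $f(b_j)=0$ for every $j$;
- $0\le\psi_j\le\psi_j(b_j)=\delta$, and the sets $\{\psi_j>0\}$ are disjoint;
- $\|\sum_j\theta_j\psi_j\|_\beta\le L/2$ for all $\theta\in[-1,1]^N$.

Put $\nu=(n/N)\,P\{f(X_1)<\delta,\ \sum_j\psi_j(X_1)>0\}$.

**Theorem 3.1.** *Assume (C1) and (C2). If an order-preserving estimator has rank at most $m$ and finite risk $\epsilon$, then*

$$1-\frac mN\ \le\ \frac{5\epsilon}{\delta}+4\epsilon\,\nu^{1/2}.\tag{3.1}$$

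**3.2. Smoothness up to order two.** Let $a_k(m)=(m+1)^{-\beta/k}$ for $k\ge1$. Let $a_0(m)=1$ if $m<2^d$, and $a_0(m)=0$ otherwise.

**Theorem 3.2.** *Assume (C1), with $1<\beta\le2$. For all $n\ge1$ and $m\ge0$ we have $c\,\epsilon_{n,m}\le R(n,m)\le C\epsilon_{n,m}$, where*

$$\epsilon_{n,m}=\max\Big[r_d,\ \max_{0\le k<d}\min\{r_k,\,a_k(m)\}\Big].\tag{3.2}$$

Here $r_k$ is the accuracy of nonnegative weights on a face of dimension $k$, and $a_k(m)$ is the error of interpolating over such faces from $m$ anchors. The theorem says that no way of blending these two devices improves on the better of them. Moreover, the upper bound uses a linear $S_t$, so nonlinear smoothing within levels does not improve the rate.

**3.3. Smoothness beyond order two.** When $\beta>2$ the obstruction is present in the interior as well.

**Theorem 3.3.** *Assume (C1), with $\beta>2$. For all $n\ge1$ and $m\ge0$,*

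$$R(n,m)\ge c\max\Big[r_d,\ \{n^2(m+1)^{\beta-2}\}^{-1/(d+4)}\Big].\tag{3.3}$$

By analogy with (3.2), one might expect the risk on an interval to remain of order $n^{-2/5}$ until $m^{-\beta}$ falls below that value. Part (b) of the next result shows that it does not.

**Theorem 3.4.** *Assume (C1), with $d=1$, $\beta>2$ and $n\ge2$.*

*(a) For all $m\ge0$, $R(n,m)\le C\max\{n^{-\beta/(2\beta+1)},(m+1)^{-\beta}\}$.*

*(b) If $\beta\le4$ and $m\ge2$, then*

$$R(n,m)\le C(\log n)^9\max\big\{n^{-\beta/(2\beta+1)},\ (n^2m^{\beta-2})^{-1/5}\big\}.$$

## 4. Illustrations of the bounds

**4.1. The rank needed for the unrestricted rate.** Theorems 3.2–3.4 give the following conditions, to hold for large $n$ and some $c>0$, for $R(n,m)$ to be $O(r_d)$.

| Setting | Condition on $m=m(n)$ | Status |
|---|---|---|
| $d=1$, $1<\beta\le2$ | $m\ge2$ | necessary and sufficient |
| $d\ge2$, $1<\beta\le2$ | $m\ge c\,n^{(d-1)/(2\beta+d)}$ | necessary and sufficient |
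| $d=1$, $\beta>2$ | $m\ge c\,n^{1/(2\beta+1)}$ | necessary and sufficient |
| $d\ge2$, $\beta>2$ | $m\ge c\,n^{d/(2\beta+d)}$ | necessary |

The optimal bandwidth is $n^{-1/(2\beta+d)}$. Thus for $1<\beta\le2$ the rank must be proportional to the number of bandwidth-sized cells on the boundary. For $\beta>2$ it must be at least proportional to the number in the whole design region.

In the setting of Hall and Müller, $d=1$ and $\beta=2$, the rate is $n^{-1/3}$ for $m\le1$ and $n^{-2/5}$ for $m\ge2$. Their two corrections therefore cannot be reduced to one. By (3.3), no bounded number of further corrections improves on $n^{-2/5}$ for any $\beta$.

**4.2. Intermediate ranks.** For twice differentiable curves on a square, (3.2) reads as follows.

| Rank | Order of $R(n,m)$ |
|---|---|
| $m\le3$ | $n^{-1/4}$ |
| $4\le m\le n^{1/7}$ | $n^{-2/7}$ |
| $n^{1/7}\le m\le n^{1/6}$ | $m^{-2}$ |
| $m\ge n^{1/6}$ | $n^{-1/3}$ |

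The first gain comes from monotonizing at the four corners, and the second from monotonizing along the edges. By contrast, for $\beta=3$ on an interval the risk is $(n^2m)^{-1/5}$, up to logarithms, throughout $2\le m\le n^{1/7}$.

## 5. Theoretical arguments

**5.1. Proof of Theorem 2.1.** We first record a standard maximal inequality. For weights $w_i$ depending only on $X$, with Euclidean norm $|w|$, let $M=\sup_t|\sum_iw_i\{Y_{ti}-F(t|X_i)\}|$. Symmetrize with random signs, order the terms by $Z_i$, and apply Lévy's inequality to the partial sums. This gives $E(e^{sM}|X)\le4\exp(2s^2|w|^2)$ for $s>0$, whence

$$P(M>u|w|\mid X)\le4e^{-u^2/8}.\tag{5.1}$$

Each $\xi_v$ is a distribution function, and the interpolation weights are nonnegative and sum to 1. Nodes other than anchors contribute a linear function of $Y_t$. This proves the first two assertions.

Each box has probability at least $c/(n\epsilon^2)$, because $\epsilon\ge r_d$ at anchors and $\epsilon\ge r_{k(v)}$ elsewhere. Its binomial count $N_B$ therefore satisfies

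$$P(N_B=0)+E\{N_B^{-1}I(N_B>0)\}\le C\epsilon^2.$$

When no box at $v$ is empty, the weights of $\xi_v^0$ satisfy $|w|^2\le C\sum_BN_B^{-1}$. The weighted mean of the centroids is within $C\epsilon$ of $v$, so Taylor expansion bounds the conditional bias by $C(\epsilon+h^\beta)\le C\epsilon$. By (5.1),

$$E\sup_t|\xi_v^0(t)-F(t|v)|^2\le C\epsilon^2.$$

Taking running maxima and truncating at 1 do not increase the uniform distance from a distribution function. Finally, multilinear interpolation reproduces affine functions, and so adds an error of at most $Ch^\beta$. ∎

**5.2. Proof of Theorem 3.1.** For $\theta\in[-1,1]^N$ define

$$F_\theta(t|x)=\tfrac12+\sum_j\theta_j\psi_j(x)+tf(x),\qquad0\le t\le1.$$

These values lie in $[\frac38,\frac34]$. Extend $F_\theta$ linearly in $t$, to 0 at $t=-1$ and to 1 at $t=2$. Then $F_\theta\in\mathcal F$.

Let $\theta$ be uniform on $[-1,1]^N$ and independent of $X$, and generate the $Z_i$ from $F_\theta$. Let $\tau$ be uniform on $[0,1]$ and independent of everything else. Identify a function of $x$ with its vector of values at $b_1,\dots,b_N$, and write $\hat F(t)$ for the vector given by $\hat F(t|\cdot)$.

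Let $\Pi=\Pi(X)$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of $\phi_1,\dots,\phi_m$. Then $\operatorname{tr}\Pi\ge N-m$, and (1.1) gives $\Pi\hat F(t)=T(t,Y_t)$, where $T(t,y)=\Pi S_t(\cdot\,;y)$. We shall bound

$$\Lambda=E\langle\theta,\Pi\hat F(\tau)\rangle$$

from both sides.

We have $\hat F(\tau)=\frac12\mathbf 1+\delta\theta+e$, with $E|e|^2\le N\epsilon^2$. Since $\theta$ is independent of $\Pi$, with mean zero and covariance one third of the identity,

$$\Lambda\ge\tfrac13\delta(N-m)-3^{-1/2}N\epsilon.\tag{5.2}$$

Write $y^{i,0}$ and $y^{i,1}$ for $y$ with its $i$th entry set to 0 and to 1. Define

$$D_i=E\{T(\tau,Y_\tau^{i,1})-T(\tau,Y_\tau^{i,0})\mid X,\theta,\tau\},$$

with components $D_{ij}$. Given $(X,\theta,\tau)$, the $Y_{\tau i}$ are independent Bernoulli variables. Hence the conditional mean of $T(\tau,Y_\tau)$ is a polynomial in $\theta$, whose derivative in $\theta_j$ is $\sum_i\psi_j(X_i)D_i$. Integration by parts gives

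$$\Lambda=\tfrac12E\sum_i\sum_j(1-\theta_j^2)\,\psi_j(X_i)\,D_{ij}.\tag{5.3}$$

For each $i$, at most one $j$ contributes. We split the sum according to the size of $f(X_i)$.

*Terms with $f(X_i)<\delta$.* Conditionally on $(X,\theta,\tau)$, the covariance of $T_j(\tau,Y_\tau)$ and $Y_{\tau i}$ is $D_{ij}\operatorname{var}(Y_{\tau i})$, and $\operatorname{var}(Y_{\tau i})\ge3/16$. Bessel's inequality yields

$$E\sum_{i,j}D_{ij}^2\le\tfrac{16}3E|\Pi e|^2\le\tfrac{16}3N\epsilon^2.$$

This also shows that every term in (5.3) is integrable. The expected number of pairs $(i,j)$ with $f(X_i)<\delta$ and $\psi_j(X_i)>0$ is $N\nu$. By the Cauchy–Schwarz inequality, their contribution to (5.3) is at most $2\cdot3^{-1/2}N\delta\epsilon\nu^{1/2}$.

*Terms with $f(X_i)\ge\delta$.* Consider the jumps

$$U_i=\{\hat F(Z_i)-\hat F(Z_i-)\}\,I(0<Z_i\le1).$$

The $Z_i$ are almost surely distinct. By order preservation, $U_i\ge0$ and $\sum_iU_i\le\hat F(1)-\hat F(0)$, componentwise. Since $F_\theta(1|b_j)=F_\theta(0|b_j)$,

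$$E\sum_i|U_i|\le E\sum_{i,j}U_{ij}\le2N\epsilon.\tag{5.4}$$

Fix $X$ and $y\in\{0,1\}^n$. On $(-1,2)$, the function $T(\cdot,y)$ equals $\Pi\hat F(\cdot)$ computed from the sample with $Z_i=-1$ where $y_i=1$, and $Z_i=2$ where $y_i=0$. It is thus a linear image of a monotone function, and has only countably many discontinuities there. It follows that, almost surely,

$$\Pi U_i=\{T(Z_i,Y^{i,1}_{Z_i})-T(Z_i,Y^{i,0}_{Z_i})\}\,I(0<Z_i\le1).$$

Given $(X,\theta)$, the variable $Z_i$ is independent of the other responses and has constant density $f(X_i)$ on $(0,1]$. Therefore

$$E(\Pi U_i\mid X,\theta)=f(X_i)\,E(D_i\mid X,\theta).$$

When $f(X_i)\ge\delta$, this implies

$$\psi_j(X_i)\,|E(D_{ij}\mid X,\theta)|\le E(|U_i|\mid X,\theta).$$

By (5.4), these terms contribute at most $N\epsilon$ to (5.3).

Comparison with (5.2) gives

$$1-m/N\le(3+\sqrt3)\,\epsilon/\delta+2\sqrt3\,\epsilon\nu^{1/2},$$

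which implies (3.1). ∎

**5.3. Proofs of Theorems 3.2 and 3.3.** Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$, with $0\le\psi\le\psi(0)=1$. Put

$$\psi_j(x)=\delta\,\psi\{(x-b_j)/\rho\},\qquad\delta=c_0\rho^\beta,\quad\rho\le1.$$

For small $c_0$, these functions satisfy (C2) whenever the $b_j$ are at least $\rho$ apart in the maximum norm. Below, $c_1$ is small enough for $f$ to satisfy (C2), and $c$ is small relative to $c_0$. In each application we check that $1-m/N$ is bounded below and that $\nu\le C\delta^{-2}$. Then (3.1) shows that $R(n,m)$ is at least a constant multiple of $\delta$.

*The bound $r_d$.* Take $\delta=cr_d$ and $F(0|x)=\frac12\pm\psi_1(x)$, extended linearly in $t$ to 0 at $-1$ and to 1 at $1$. The Kullback–Leibler divergence between the two sample distributions is at most $Cn\delta^2\rho^d\le C$. The usual two-point argument gives $R(n,m)\ge cr_d$, for every $m$ and $\beta$.

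*Vertices.* Let $m<2^d$. Take the $N=2^d$ vertices, $\delta=cr_0$ and $f(x)=c_1\sum_ax_a(1-x_a)$. Then $1-m/N\ge2^{-d}$ and $\nu\le Cn\delta^d\le C\delta^{-2}$.

*Faces of dimension $1\le k<d$.* Take $\delta=c\min\{r_k,a_k(m)\}$ and $f(x)=c_1(x_{k+1}+\dots+x_d)$. Let the $b_j$ be the points of $\rho\mathbb Z^d$ on the face where $f=0$. Then $N\ge\rho^{-k}\ge2(m+1)$, and

$$\nu\le Cn\delta^{d-k}\rho^k\le C\delta^{-2}.$$

These three cases prove the lower bound in Theorem 3.2.

*A lattice of zeros.* Let $\beta>2$. If $m+1>n^{d/(2\beta+d)}$, the maximum in (3.3) equals $r_d$. Otherwise put $M=\lceil(2m+2)^{1/d}\rceil$ and

$$\delta=c\{n^2(m+1)^{\beta-2}\}^{-1/(d+4)},\qquad f(x)=c_1M^{-\beta}\sum_a\sin^2(\pi Mx_a).$$

Let the $b_j$ be the $N=(M+1)^d\ge2m$ zeros of $f$. The restriction on $m$ gives $\delta\le c(m+1)^{-\beta/d}$, so $\rho\le1/M$. Also $P\{f(X_1)<\delta\}\le C(\delta M^\beta)^{d/2}$, whence

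$$\nu\le Cn\delta^{d/2}(m+1)^{(\beta-2)/2}\le C\delta^{-2}.$$

This proves Theorem 3.3.

*The upper bound in Theorem 3.2.* Put $\epsilon=A\epsilon_{n,m}$, for a large constant $A$. If $\epsilon>1$, the empirical distribution function of the $Z_i$ suffices. Otherwise apply Theorem 2.1. It remains to count the anchors.

If there are any, let $k<d$ be the largest index with $r_k>\epsilon$. Then (3.2) forces $a_k(m)\le\epsilon/A$. If $k=0$, this means $m\ge2^d$, and the anchors are the $2^d$ vertices. If $k\ge1$, there are at most $C\epsilon^{-k/\beta}$ anchors, while $m+1\ge(A/\epsilon)^{k/\beta}$. For large $A$ the number of anchors is thus at most $m$. ∎

**5.4. Two lemmas.** Let $\mathcal P_q$ denote the polynomials of degree at most $q$ in one variable.

**Lemma 5.1.** *Let $g_1\le\dots\le g_K$ on a closed interval of length $h$, with $\|g_k\|_\beta\le L$. There are $p_k\in\mathcal P_q$ such that, on that interval, $p_1\le\dots\le p_K$ and $|p_k-g_k|\le4Lh^\beta$.*

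*Proof.* Rescale the interval to $[0,1]$, and give $\mathcal P_q$ the supremum norm. We use the following form of Gauss and Radau quadrature (Karlin and Studden, 1966, Chapter II). A linear functional on $\mathcal P_q$ that is nonnegative on polynomials nonnegative on $[0,1]$ is represented by a nonnegative atomic measure on $[0,1]$. The measure can be taken to have at most $(q+1)/2$ atoms if $q$ is odd, and at most $q/2$ atoms other than 0 if $q$ is even. In either case, two such measures together have at most $q+1$ atoms.

Let $P_k$ be the Taylor polynomial of $g_k$ of degree $q$ at 0. The derivatives of $g_k-P_k$ of orders $0,\dots,q$ are bounded by $Lh^\beta$. By Newton's divided difference formula, the interpolant of $g_k-P_k$ at any $q+1$ or fewer points has norm at most $B=3Lh^\beta$.

Suppose that no nondecreasing sequence satisfies $\|p_k-P_k\|\le B$ for all $k$. Separate this compact set of sequences from the closed convex cone of nondecreasing ones. We obtain linear functionals $\lambda_k$ such that $\sum_k\lambda_k(p_k)\ge0$ on the cone, and

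$$\sum_k\lambda_k(P_k)+B\sum_k\|\lambda_k\|<0.\tag{5.5}$$

Testing against sequences $(0,\dots,0,p,\dots,p)$ shows that each functional $\sum_{j\ge k}\lambda_j$ is nonnegative, and that it vanishes for $k=1$. Represent it by a measure $\mu_k$ as above, with $\mu_1=\mu_{K+1}=0$. Let $R_k$ interpolate $g_k-P_k$ at the atoms of $\mu_k$ and $\mu_{k+1}$. Then

$$0\le\sum_{k=2}^K\int(g_k-g_{k-1})\,d\mu_k=\sum_{k=1}^K\int g_k\,d(\mu_k-\mu_{k+1})=\sum_{k=1}^K\lambda_k(P_k+R_k).$$

Since $\|R_k\|\le B$, this contradicts (5.5). ∎

**Lemma 5.2.** *Given integers $N,s\ge1$ and $0<\eta\le1$, there is a subspace $E\subset\mathbb R^N$, of dimension at most $Cs^2\eta^{-2}\log(2N)$, with the following property. Every vector $a$ on a set $A$ of at most $s$ coordinates extends to an element of $E$ whose other coordinates lie in $[0,\eta\|a\|_\infty]$.*

*Proof.* By Hoeffding's inequality for random sign vectors, there are $N$ unit vectors, in a space of the stated dimension, whose mutual inner products are at most $\eta/(8s)$ in absolute value. Let $\Gamma$ be their Gram matrix, and let $E$ be spanned by its columns and by $\mathbf 1$.

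We may assume $\|a\|_\infty=1$. By diagonal dominance there is a vector $z$ supported on $A$, with $\|z\|_\infty\le2$, such that $\Gamma z=a-\frac12\eta\mathbf 1$ on $A$. Off $A$, the entries of $\Gamma z$ are at most $\eta/4$ in absolute value. Take $\Gamma z+\frac12\eta\mathbf 1$. ∎

**5.5. Proof of Theorem 3.4.** We may assume that $n$ is large. Write $\operatorname{av}_Q$ for the Lebesgue average over an interval $Q$.

*Step 1: the estimator.* Divide $[0,1]$ into $\lceil n^{1/2}\rceil$ equal bins. Let $y_t$ be the step function equal, on each bin, to the mean of the corresponding $Y_{ti}$. If some bin is empty, use the empirical distribution function of the $Z_i$ as the estimator.

Also divide $[0,1]$ into cells of length $h$, and each cell into $q+1$ equal subcells. Define the pilot estimate $\tilde g_t$, on each cell, as the element of $\mathcal P_q$ having the same subcell averages as $y_t$. As the observations enter in order of $Z_i$, with ties broken by index, we obtain functions $y_{(0)}\le\dots\le y_{(n)}$ and pilots $\tilde g_{(k)}$.

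Partition $[0,1]$ into intervals $J$, each a union of cells. For each $J$ we shall specify a nonrandom positive linear operator $W$, with $W1\le1$, and a nonrandom finite-dimensional space $V$ of bounded functions on $J$. Call $u_0,\dots,u_n$ *admissible* if

$$u_0\le\dots\le u_n\ \text{ on }J,\qquad u_k\in Wy_{(k)}+V.$$

Choose an admissible sequence minimizing $\max_k\sup_J|u_k-\tilde g_{(k)}|$. Put $\hat F(t|\cdot)=u_k$ on $J$ when exactly $k$ of the $Z_i$ are at most $t$.

The minimum is attained, and the choice is measurable because there are only finitely many possible sequences $y_{(k)}$. The estimator is order-preserving and has rank at most $\sum_J\dim V$. It is bounded by $C$, since the pilots are bounded and the sequence $Wy_{(k)}$ is admissible.

Almost surely there are levels $s_0<\dots<s_n$ such that exactly $k$ of the $Z_i$ are at most $s_k$. Put $g_k=F(s_k|\cdot)$. For *any* admissible sequence, even one constructed from the unknown $F$,

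$$\sup_t\sup_J|\hat F(t|\cdot)-F(t|\cdot)|\le2\sup_t\sup_J|\tilde g_t-F(t|\cdot)|+\max_k\sup_J|u_k-g_k|.\tag{5.6}$$

With probability $1-O(n^{-1})$, every bin contains at least $cn^{1/2}$ points. For a subcell $Q$, the weights of $\operatorname{av}_Qy_t$ then satisfy $|w|^2\le C/(nh)$, and its conditional bias is at most $Ln^{-1/2}$. For such designs, (5.1) shows that $e_Q=\sup_t|\operatorname{av}_Q\{y_t-F(t|\cdot)\}|$ satisfies

$$P\{e_Q>u(nh)^{-1/2}\mid X\}\le Ce^{-cu^2}.\tag{5.7}$$

The pilot reproduces $\mathcal P_q$, so its error on a cell is at most $C(h^\beta+\max_Qe_Q)$, the maximum being over the subcells of that cell.

*Step 2: part (a).* The claim is trivial for $m\le q$. Otherwise take

$$1/h=\min\{\lfloor m/(q+1)\rfloor,\lceil n^{1/(2\beta+1)}\rceil\}.$$

Let each $J$ be a single cell, with $W=0$ and $V=\mathcal P_q$. Lemma 5.1, (5.6) and (5.7) bound the risk by $C\{h^\beta+(nh)^{-1/2}\}$. This proves (a).

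*Step 3: reduction of part (b).* Now let $2<\beta\le4$, so that $q\le3$, and put $\ell=\log n$. Let $H$ be a power of $\frac12$ with $n^{-1/(2\beta+1)}\le H\le\frac14$. We shall obtain

$$\text{rank}\le\ell^{12}/H,\qquad\text{risk}\le C\ell^4(H^{\beta-2}/n^2)^{1/5}.\tag{5.8}$$

For $m\ge4\ell^{12}$, part (b) follows on taking the smallest such $H$ with $H\ge\ell^{12}/m$. For $2\le m<4\ell^{12}$, it follows from the bound $Cn^{-2/5}$ given by Theorem 3.2 with $\beta=2$.

Let $h$ be the largest power of $\frac12$ not exceeding $(nH^{2\beta-4})^{-1/5}$, and put $\epsilon=\ell(nh)^{-1/2}$. Then $h\le H$ and

$$\ell h^2H^{\beta-2}\le\epsilon\le C\ell(H^{\beta-2}/n^2)^{1/5}.$$

By (5.7), with probability $1-O(n^{-1})$ every $e_Q$ is at most $\epsilon$. We work on this event. By (5.6), it suffices to find an admissible sequence within $C\ell^3\epsilon$ of $g_0,\dots,g_n$.

Take as the intervals $J$ the sets $[0,h],[h,2h],[2h,4h],\dots,[H/2,H]$, their mirror images at 1, and intervals of length $H$ in between. Common endpoints are assigned to the interval on their right. Treat the two end cells as in Step 2. For every other $J$, the concentric interval $J^*$ of three times its length lies in $[0,1]$. Fix one such $J$.

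*Step 4: choice of $W$ and $V$.* For each of the at most $C\ell$ scales $\rho=h,2h,\dots,|J|$, divide $J$ into $\rho$-cells of length $\rho$. On the $\rho$-cell from $x$ to $x+\rho$, let $K_\rho y$ be the linear function with end values $\operatorname{av}_{[x-\rho,x+\rho]}y$ and $\operatorname{av}_{[x,x+2\rho]}y$. Put

$$W=\sum_\rho\kappa_\rho K_\rho,\qquad\kappa_\rho=\kappa(h/\rho)^2,$$

where $\kappa\in[\frac34,1]$ makes the $\kappa_\rho$ sum to 1. Each $K_\rho$ is positive and reproduces linear functions, so

$$\sup_J|Wg-g|\le C\ell h^2\sup_{J^*}|g''|.\tag{5.9}$$

Apply Lemma 5.2 with coordinates indexed by the $\rho$-cells, $\eta=\ell^{-3}$ and $s=\lceil2C_1\ell\rceil$. The constant $C_1$ is specified in Step 5. Let $V_\rho$ consist of the functions that are cubic on each $\rho$-cell and whose four coefficient vectors, in a local coordinate running from 0 to 1, belong to $E$. It has the following property.

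**(E)** A piecewise cubic prescribed on at most $s$ of the $\rho$-cells, and bounded there by $B$ in absolute value, extends to an element of $V_\rho$ taking values in $[0,C\eta B]$ on the other cells.

Let $V$ be the sum of the $V_\rho$ and of $\{Wp-p:p\in\mathcal P_3\}$. Then $\dim V\le C\ell^{10}$. There are at most $H^{-1}+C\ell$ intervals $J$, so the rank bound in (5.8) holds.

*Step 5: periods and light cells.* Interpolate $g_k$ and $y_{(k)}$ linearly in $k$. For the rest of the proof, $g_t$ and $y_t$ denote these interpolants, with $t\in[0,n]$. Both are nondecreasing in $t$, and

$$|K_\rho(y_t-g_t)|\le\epsilon.\tag{5.10}$$

Put $\Delta=\epsilon|J|^2/h^2$, so that $\Delta\ge\ell|J|^\beta$. Starting from $t_0=0$, choose $t_1<t_2<\dots$ with

$$\sup_{J^*}(g_{t_{j+1}}-g_{t_j})=\Delta$$

for as long as this is possible. This divides $[0,n]$ into finitely many complete periods $[t_j,t_{j+1})$ and one final, incomplete period.

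Consider an increment $f=g_t-g_{t_j}$, with $t$ in the closure of the $j$th period. Rescale $J^*$ to $[0,3]$ and divide $f$ by $\Delta$. By Taylor's theorem, the result is within $C/\ell$ of a cubic in the $C^2$ norm, and it takes values in $[0,1]$. In the original units, this and (5.9) give

$$\sup_{J^*}|f''|\le C\epsilon/h^2,\qquad\sup_J|Wf-f|\le C\ell\epsilon.\tag{5.11}$$

From now on let $f=g_{t_{j+1}}-g_{t_j}$ be the increment over a complete period. We claim that, for some $x_0$,

$$f(x)\ge c\,\epsilon\,(x-x_0)^2/h^2,\qquad x\in J.\tag{5.12}$$

If this failed along a sequence with $n\to\infty$ and $c\to0$, a subsequence of the rescaled increments would converge in $C^2$ to a nonzero cubic, nonnegative on $[0,3]$. Such a cubic has at most one zero in $[1,2]$, and its second derivative there is positive. On a neighborhood of that zero the approximating functions are eventually uniformly convex, with an interior minimum that serves as $x_0$. On the rest of $[1,2]$, or on all of it if there is no zero, they are bounded away from 0. This contradiction proves (5.12).

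Call a $\rho$-cell $Q$ *light* for this period if $\kappa_\rho\operatorname{av}_Qf\le\ell^2\epsilon$. By (5.12), a light cell is within distance $C\ell\rho$ of $x_0$. There are therefore at most $C_1\ell$ light cells at each scale, for a constant $C_1$. No cell is called light in the final period.

Put $z=y_{t_{j+1}}-y_{t_j}$. On a light $\rho$-cell $Q$,

$$\tfrac12\kappa_\rho\operatorname{av}_Qf-2\epsilon\ \le\ \kappa_\rho K_\rho z\ \le\ C\ell^2\epsilon.\tag{5.13}$$

The left inequality follows from (5.10), since $f\ge0$ and $Q$ is half of each averaging window. For the right one, comparison with a tangent line shows that $f\le C(\operatorname{av}_Qf+\rho^2\sup_{J^*}|f''|)$ on both windows. Now apply (5.10) and (5.11).

*Step 6: cancelling the smoother on light cells.* On each light $\rho$-cell consider the two linear functions with end values $(-1,0)$ and $(0,-1)$. Set each to zero on the other light $\rho$-cells, and extend it by (E). Define $A_\rho y\in V_\rho$ as the combination of all these extensions whose coefficients are the corresponding end values of $K_\rho y$.

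The map $A_\rho$ is linear, and $A_\rho y=-K_\rho y$ on light cells. On the other cells $A_\rho y\ge0$ when $y\ge0$. Thus $K_\rho+A_\rho$ is a positive operator. If $0\le y\le z$, then (5.13) gives

$$-C\ell^2\epsilon\le\kappa_\rho A_\rho y\le Cs\eta\ell^2\epsilon\le C\epsilon\quad\text{on }J.\tag{5.14}$$

In the final period take $A_\rho=0$.

*Step 7: an admissible sequence.* Lemma 5.1, applied on each $h$-cell, gives piecewise cubics $G_0\le G_1\le\dots$ with $|G_j-g_{t_j}|\le C\epsilon$. Let $P_j$ be the Taylor polynomial of $g_{t_j}$ of degree $q$ at the center of $J$. By (5.10), and (5.9) applied to $g_{t_j}-P_j$,

$$|Wy_{t_j}-(WP_j-P_j)-g_{t_j}|\le\epsilon+C\ell h^2|J|^{\beta-2}\le C\epsilon.$$

Define

$$u_{t_j}=Wy_{t_j}-(WP_j-P_j)+v_j.$$

Here $v_j\in V_h$ is chosen by (E) so that $u_{t_j}=G_j$ on every $h$-cell that is light in period $j-1$ or period $j$. There are at most $s$ such cells. We have $|v_j|\le C\epsilon$, and so

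$$|u_{t_j}-g_{t_j}|\le C\epsilon.\tag{5.15}$$

For $t$ in the $j$th period, put

$$u_t=u_{t_j}+\sum_\rho\kappa_\rho(K_\rho+A_\rho)(y_t-y_{t_j}).$$

Then $u_t\in Wy_t+V$, and $u_t$ is nondecreasing within each period. By (5.10), (5.11), (5.14) and (5.15), we have $|u_t-g_t|\le C\ell^3\epsilon$.

It remains to show that $u_t(x)$ does not jump downward at $t_{j+1}$. Suppose first that the cells containing $x$ are light at every scale. Then throughout the period

$$u_t(x)=G_j(x)\le G_{j+1}(x)=u_{t_{j+1}}(x).$$

Otherwise, let $\rho$ be the largest scale at which the cell $Q$ containing $x$ is not light. The cell $J$ itself is light, since $\kappa_{|J|}\Delta\le\epsilon$. Hence $Q$ has a light parent $Q'$, and

$$\kappa_{2\rho}\operatorname{av}_{Q'}f\ge\tfrac18\kappa_\rho\operatorname{av}_Qf>\tfrac18\ell^2\epsilon.$$

Use (5.13) at scale $2\rho$ and (5.14) at the other scales, together with (5.10) and (5.11). This gives

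$$u_{t_{j+1}-}(x)-u_{t_j}(x)\le f(x)+C\ell\epsilon-\tfrac1{16}\ell^2\epsilon.$$

On the other hand, (5.15) gives $u_{t_{j+1}}(x)-u_{t_j}(x)\ge f(x)-C\epsilon$. For large $n$ the jump is therefore upward.

Thus $u_0,\dots,u_n$ is admissible, which proves (5.8) and the theorem. ∎

## 6. Concluding remarks

Among the classes with $\beta>1$, a correction of bounded rank attains the unrestricted rate precisely when $d=1$ and $\beta\le2$. In that case the rank used by Hall and Müller is the smallest possible. Since indicators are a special case of ordered responses, the lower bounds also apply to general order-preserving regression.

Two restrictions should be kept in mind. The functions $\phi_j$ may depend on the design but not on the responses, so corrections whose location or bandwidth is chosen from the responses may have large rank. Also, the least favorable distributions have conditional densities that vanish at some covariate values. Our lower bounds make no claim for classes in which those densities are bounded away from zero.

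We have not determined $R(n,m)$ at intermediate ranks when $d=1$ and $\beta>4$, where increments can have zeros of order four and (5.12) fails. For $d\ge2$ and $\beta>2$ we have no matching upper bound. We do not know whether the logarithmic factor in Theorem 3.4(b) can be removed.
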